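# When Does Stochastic Approximation Mean-Shift Converge to the Correct Mode?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation mean-shift (SAMS) clusters data by climbing a kernel density estimate with small random subsamples. Hyrien and Baran showed that, for a fixed data set, its iterates approach the set of critical points of the estimate. We give conditions under which they approach the correct mode, even as the sampled fraction tends to zero.

Consider $n$ independent observations in dimension $p\ge2$ from a density with bounded Lipschitz gradient. Let the bandwidth $h$ tend to zero, and let the kernel have a compactly supported, nonincreasing, Lipschitz, semiconvex profile. If $nh^{p+1}/\log^2(1/h)\to\infty$, then SAMS with suitable gains and one observation per subsample is consistent for the population mode that attracts its starting point. For convex profiles, the standard mean-shift is inconsistent in the part of this range where $nh^{p+2}\to0$.

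The number of kernel evaluations per trajectory need exceed $h^{-(p+2)}$ only by an arbitrarily slowly diverging factor. If the density has bounded support and $nh^{p+4}\to\infty$, no nonrandom choice of gains and subsample sizes does better.

**Keywords:** Consistency; Modal clustering; Robbins–Monro procedure; Subsampling

## 1. INTRODUCTION

Modal clustering assigns each observation to the mode reached by following the gradient of the density (Chacón 2015). Mean-shift carries out this ascent on a kernel estimate (Fukunaga and Hostetler 1975, Comaniciu and Meer 2002), at the price of $n$ kernel evaluations per step and per trajectory. Hyrien and Baran (2016) introduced SAMS, which draws new subsamples at every step and damps the resulting noise by decreasing gains. Their Theorem 1 states that the iterates approach the set of critical points of the estimate almost surely. It assumes a fixed sample, a $p$ times continuously differentiable profile, and inclusion probabilities bounded away from zero.

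Other work refines such conclusions for a fixed objective. A Łojasiewicz inequality yields convergence to a single point, both for mean-shift (Yamasaki and Tanaka 2023) and for stochastic gradient methods with suitable gains (Dereich and Kassing 2021). Gaussian estimates are now known to have finitely many critical points (Wang 2026, Améndola and Rodriguez 2026, Okuno 2026). Sufficiently rich noise excludes strict saddles (Pemantle 1990, Davis et al. 2021). These results do not say which mode is reached.

That question has been studied for full-sample algorithms by Azizyan et al. (2015), Arias-Castro et al. (2016), and Arias-Castro and Qiao (2022). Their arguments use convergence of at least the gradient of the estimate, which requires $nh^{p+2}\to\infty$. At smaller bandwidths the estimate has spurious modes close to the starting points, and convergence to a critical point says little about clustering.

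This paper strengthens the theorem of Hyrien and Baran by locating the limit. Theorem 1 recovers their conclusion for $p\ge2$ and bounds the probability of ending away from the correct mode, given small gains and an accurate gradient. Its proof uses classical methods.

The main contributions are Theorems 2 and 3. They concern independent data from a density with bounded Lipschitz gradient, a common bandwidth $h\to0$, and simple random subsampling.

- **Bandwidth.** For compactly supported kernels and suitable gains, one observation per subsample suffices when $nh^{p+1}/\log^2(1/h)\to\infty$. The gradient of the estimate need not converge.
- **Total cost.** This takes barely more than $h^{-(p+2)}$ kernel evaluations. That order is optimal when the density has bounded support and $nh^{p+4}\to\infty$.
- **Subsample size.** Take gains $k^{-\alpha}$ with $1/2<\alpha<1$, initial and minimal denominators of order $h^{-2}$, a kernel with Lipschitz integrable gradient, and $nh^{p+2}/\log(1/h)\to\infty$. Then subsamples of size $m$ suffice if $mh^{p-1/(1-\alpha)}\to\infty$. This condition is necessary when the kernel and density have bounded support.

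Section 2 describes the algorithm and states the results. Section 3 gives examples and comparisons, and section 4 discusses limitations. Proofs are in the Appendix.

## 2. DENSITY-BASED CLUSTERING

### 2.1 Preliminaries

Let $Y=(y_1,\dots,y_n)$ be a sample in $\mathbb R^p$, $p\ge2$. Let $\kappa(u)=K(\|u\|^2)$ be a nonnegative kernel with integral one. Write $K'$ for the right derivative of the profile, and put $\psi(u)=-2K'(\|u\|^2)u$. For bandwidths $h_i>0$, define

$$\hat f(x)=\frac1n\sum_{i=1}^n h_i^{-p}\kappa\Big(\frac{y_i-x}{h_i}\Big),\qquad w_i(x)=-2h_i^{-(p+2)}K'\Big(\frac{\|y_i-x\|^2}{h_i^2}\Big).$$

Then

$$\nabla\hat f(x)=\frac1n\sum_{i=1}^nG_i(x),\qquad G_i(x)=w_i(x)(y_i-x)=h_i^{-(p+1)}\psi\Big(\frac{y_i-x}{h_i}\Big).\tag{1}$$

If $K$ has kinks, (1) serves as the definition of $\nabla\hat f$. The critical set $\mathscr L_{\hat f}$ consists of the points where (1) vanishes for some choice of each value of $K'$ between the two one-sided derivatives. We call $K$ *compactly supported* if $K(u)=0$ for $u\ge1$. Other support radii are absorbed in the bandwidth.

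Let $g$ be a function with bounded Lipschitz gradient. A *mode* of $g$ is a local maximum that is an isolated critical point, and is therefore a strict local maximum. Its *modal region* is the set of points from which the solution of $\dot x=\nabla g(x)$, called the *gradient line*, converges to it.

### 2.2 The SAMS algorithm

Draw subsamples that are independent given $Y$. Let $z_{ij}$ indicate that observation $i$ belongs to subsample $j$, and let $\pi_{ij}$ be its inclusion probability. Set

$$\bar A_k(x)=\frac1n\sum_i\frac{z_{i,2k}}{\pi_{i,2k}}G_i(x),\qquad B_k(x)=\frac1n\sum_i\frac{z_{i,2k-1}}{\pi_{i,2k-1}}w_i(x).$$

Given positive gains $\gamma_k,\beta_k$ and constants $0<\eta_0<b_0<\eta_1$, SAMS starts from $x_0$ and $b_0^\eta=b_0$, and computes

$$\begin{aligned}b^\eta_{k+1}&=\min\big[\max\{b_k^\eta+\beta_{k+1}(B_{k+1}(x_k)-b_k^\eta),\eta_0\},\eta_1\big],\\ x_{k+1}&=x_k+\tau_k\bar A_{k+1}(x_k),\qquad \tau_k=\gamma_{k+1}/b^\eta_{k+1}.\end{aligned}\tag{2}$$

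We have multiplied the numerator and denominator of Hyrien and Baran by $-2$, so that the quantity being truncated is nonnegative. They suggest gains of the form

$$\gamma_k=\gamma_\star\max(k-k_0,1)^{-\alpha},\qquad 1/2<\alpha\le1.\tag{3}$$

We use the following assumptions.

**(A.1)** $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

**(A.2)** $K$ is nonincreasing, Lipschitz and semiconvex. The last property means that on each bounded interval, $K(u)+Mu^2$ is convex for some $M$.

**(A.3)** For the given sample, $\inf_{i,j}\pi_{ij}>0$.

Assumption (A.2) covers the Gaussian, Epanechnikov and biweight kernels. Statements in which $n\to\infty$ refer to the following model.

**(B)** The observations are independent, with a density $f$ whose gradient is bounded and Lipschitz. The profile $K$ and exponent $\alpha$ are fixed, and $h_i=h\to0$. Each subsample is a simple random sample without replacement. The bandwidth, subsample sizes and other tuning parameters are nonrandom and may depend on $n$. The algorithm starts at $x_0=y_1$. Probabilities are conditional on $y_1=x$, where $x$ is a fixed point in the modal region of a mode $x^*$ of $f$.

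Under (B), we call an algorithm *consistent at $x$* if $\limsup_{k\to\infty}\|x_k-x^*\|\to0$ in probability as $n\to\infty$. Note that $f(x)>0$, because zeros of $f$ are critical points and cannot be modes.

### 2.3 Connection with the standard mean-shift algorithm

The standard mean-shift moves from $x$ to $x+\nabla\hat f(x)/B(x)$, where $B=n^{-1}\sum_iw_i$. Under (B), $B$ has order $h^{-2}$. For convex profiles the algorithm never decreases $\hat f$, so it can be trapped by small fluctuations of the estimate.

**Proposition 1.** *Assume (A.2) and (B), with $K$ convex and compactly supported. Suppose that $nh^p\to\infty$ and $nh^{p+2}\to0$. There is $q>0$, depending only on $K$ and $p$, such that with probability at least $q-o(1)$ the standard mean-shift never moves farther than $2h$ from $x$. It is therefore inconsistent at every $x\ne x^*$.*

### 2.4 Convergence of the algorithm

We begin with a fixed sample, arbitrary bandwidths, and any sampling design satisfying (A.3).

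**Theorem 1.** *Assume (A.1)–(A.3), and condition on $Y$.*

*(a) With probability one, $(x_k)$ is bounded and $d(x_k,\mathscr L_{\hat f})\to0$.*

*(b) Let $g$ have a bounded Lipschitz gradient, and let $x_0$ lie in the modal region of a mode $x^*$ of $g$. Fix $\epsilon>0$, and let $D$ be the closed $\epsilon$-neighborhood of the gradient line from $x_0$. Put*

$$\mu=\sup_{x\in D}\frac1n\sum_i\|G_i(x)\|,\qquad v_k=\sup_{x\in D}E\|\bar A_k(x)-\nabla\hat f(x)\|^2,$$

$$\Delta=\sum_{k\ge1}\min\Big\{\frac{\mu\gamma_k}{\eta_0},\frac{v_k\gamma_k^2}{\eta_0^2}\Big\}.$$

*There are positive $\delta,T,C$, depending only on $g,x_0,\epsilon$, with the following property. If $\sup_D\|\nabla\hat f-\nabla g\|\le\delta$ and $\sup_k\gamma_k/\eta_0\le\delta$, then with probability at least $1-C\Delta$,*

$$\|x_k-x^*\|\le\epsilon\quad\text{whenever}\quad\tau_0+\dots+\tau_{k-1}\ge T.$$

For $p\ge2$, part (a) contains the theorem of Hyrien and Baran, with their condition on $K'(u^2)u$ read as a bound on its absolute value. Results of this kind are known for smooth and weakly convex objectives (Bertsekas and Tsitsiklis 2000, Duchi and Ruan 2018). We include a proof because the original boundedness argument bounds the squared norm of a sum by the sum of the squared norms, which is not valid in general.

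Part (b) is a lock-in estimate in the spirit of Borkar (2002). One may take $g=f$, or $g=\hat f$ if the estimate is smooth enough. The minimum in $\Delta$ accounts for subsamples that usually contain no observation near the iterate.

The next theorem dispenses with the accuracy of $\nabla\hat f$ and determines the cost of reaching the mode.

**Theorem 2.** *Assume (A.2) and (B), with $K$ compactly supported.*

*(a) Let each subsample consist of one observation, let $\eta_1/\eta_0$ be bounded, and use the gains (3). Put*

$$a=\frac{\gamma_\star}{\eta_0h^{p+2}},\qquad S=\frac{k_0\gamma_\star}{\eta_0},$$

*and suppose that*

$$a\ge h,\qquad S\to\infty,\qquad aS\to0,\qquad \frac{a^3}{S}\,\frac{nh^{p+1}}{\log^2(1/h)}\to\infty.\tag{4}$$

*Then $\sup_{k\ge k_0}\|x_k-x^*\|\to0$ in probability.*

*(b) Suppose that $f$ has bounded support, $nh^{p+4}\to\infty$, and $x\ne x^*$. Allow any nonrandom gains, truncation levels and subsample sizes. Let $k_n$ be nonrandom, and let $N_n$ be the total size of the subsamples used in the first $k_n$ iterations. If $x_{k_n}\to x^*$ in probability, then $N_nh^{p+2}\to\infty$.*

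Condition (4) can be met whenever $nh^{p+1}/\log^2(1/h)\to\infty$. It suffices to let $\omega\to\infty$ slowly enough and choose

$$\gamma_\star=\eta_0h^{p+2}\omega^{-2},\qquad k_0=\lceil\omega^3h^{-(p+2)}\rceil.\tag{5}$$

The first $k_0$ iterations use $2k_0$ kernel evaluations. Since $\omega$ may diverge arbitrarily slowly, parts (a) and (b) match under the assumptions of (b). The inclusion probabilities in (a) equal $1/n$, and no condition is placed on the positive gains $\beta_k$.

### 2.5 Choice of the subsample size

Hyrien and Baran observe that convergence to the critical set does not require the subsample size to grow with $n$. Theorem 2 extends this to consistency, with gains adapted to $h$. For the unadapted gains $k^{-\alpha}$, the answer depends on the dimension.

**Theorem 3.** *Assume (A.2) and (B), with $\nabla\kappa$ Lipschitz and integrable, and $nh^{p+2}/\log(1/h)\to\infty$. Let $\gamma_k=k^{-\alpha}$ with $1/2<\alpha<1$. Let $\eta_0$ and $b_0$ have exact order $h^{-2}$, and let every subsample have size $m=m_n$. Then SAMS is consistent at $x$ if*

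$$m\,h^{\,p-1/(1-\alpha)}\to\infty.\tag{6}$$

*If $K$ is compactly supported and $f$ has bounded support, then (6) is also necessary.*

## 3. EXAMPLES AND COMPARISONS

### 3.1 Polynomial bandwidths

Assume (B), and take the Epanechnikov or biweight kernel, $h=n^{-1/(p+s)}$, and fixed $\eta_0,\eta_1$. Use one observation per subsample and the tuning (5) with $\omega=\log n$.

- For every $s>1$, SAMS is consistent.
- For $1<s<2$, the standard mean-shift on the same estimate is inconsistent at every $x\ne x^*$.
- For $s>2$, the first $k_0$ iterations of SAMS use $o(n)$ kernel evaluations, fewer than a single full-sample step.

Suppose that the modal regions cover $f$-almost every point. By exchangeability and dominated convergence, the expected fraction of observations whose SAMS trajectories end more than a fixed distance from their own population mode tends to zero.

### 3.2 Subsamples of fixed size

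Under all the assumptions of Theorem 3, including the two support conditions, a fixed $m$ is sufficient exactly when $\alpha>1-1/p$. For $\alpha=0.51$, the exponent used by Hyrien and Baran, a fixed size suffices in dimension two and fails in every higher dimension.

### 3.3 Comparison with other uses of noise

The idea that noise can remove shallow optima of an empirical objective is well established. Zhang et al. (2017) use Langevin noise and Jin et al. (2018) use Gaussian smoothing to reach an approximate local optimum of a population objective. Theorem 2(a) differs in two respects. No noise is added, so the algorithm relies on draws from the same data that created the spurious modes. The theorem also identifies which mode is reached, as clustering requires.

## 4. DISCUSSION

SAMS was designed as a faster approximation to mean-shift. Theorem 2(a) and Proposition 1 show that, for compactly supported convex profiles and suitable gains, it is also consistent at bandwidths where mean-shift fails. Its trajectory leaves each neighborhood after examining only a small fraction of the observations there, so its draws behave almost like new draws from the population.

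We have not shown that the exponent $p+1$ is optimal. It cannot be lowered below $p$: if $nh^p$ is bounded, the starting observation has no neighbor within distance $h$ with probability bounded away from zero, and then never moves.

Theorem 2 needs compact support, so the Gaussian kernel is covered only by Theorem 1 and the sufficiency part of Theorem 3. Data-dependent bandwidths are covered only by Theorem 1, and Kesten's adaptive gains are not treated. Finally, our results place all limit points near the correct population mode, without asserting that there is only one.

## APPENDIX: PROOFS

The letters $c,C$ denote positive constants that may change from line to line. Under (B) they do not depend on $n$, and $n$ is taken large. We write $\ell=\log(1/h)$.

Let $\mathscr F_k$ be generated by $Y$ and the first $2k+1$ subsamples. Then $x_k$ and $\tau_k$ are $\mathscr F_k$-measurable, and

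$$e_{k+1}=\bar A_{k+1}(x_k)-\nabla\hat f(x_k)$$

has conditional mean zero.

### A.1 Two lemmas

The first lemma is a standard consequence of the ODE method (Benaïm 1999).

**Lemma 1.** *Let $g,x_0,x^*,\epsilon,D$ be as in Theorem 1(b). There are $\delta,T>0$ with the following property. Consider a finite or infinite sequence*

$$x_{k+1}=x_k+t_k\{\nabla g(x_k)+r_k\}+\xi_{k+1},$$

*where $0<t_k\le\delta$, $\|r_k\|\le\delta$, and all partial sums of the $\xi_k$ have norm at most $\delta$. Then every term lies in $D$, and $\|x_k-x^*\|\le\epsilon$ whenever $\sum_{j<k}t_j\ge T$.*

*Proof.* The function $g(x^*)-g$ is a strict Lyapunov function near $x^*$. Choose $0<r\le\epsilon/2$ so that gradient lines starting within distance $r$ of $x^*$ stay within $\epsilon/2$ of it and converge uniformly. Choose $T$ so that these lines, and the line from $x_0$, are within $r/2$ of $x^*$ from time $T$ onward.

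Cut the sequence into consecutive blocks, ending each block as soon as its $t_k$ sum to at least $T$. For $\delta\le1$, each block lasts at most $T+1$. By the discrete Gronwall inequality, a block stays within $C\delta$ of the gradient line through its first term. Take $C\delta\le r/2$.

The first block then lies in $D$ and, if complete, ends within $r$ of $x^*$. By induction, every later block stays within $\epsilon$ of $x^*$ and, if complete, ends within $r$ of it. ∎

**Lemma 2.** *Assume (B) and $nh^p/\ell\to\infty$. For bounded $D$ and bounded, Lipschitz, integrable $\varphi$,*

$$\sup_{z\in D}\Big|\frac1{nh^p}\sum_i\varphi\Big(\frac{y_i-z}h\Big)-\int\varphi(u)f(z+hu)\,du\Big|=O_P\Big(\sqrt{\frac{\ell}{nh^p}}+h^2\Big).$$

*Proof.* The density $f$ is bounded, being Lipschitz and integrable. The summands are therefore bounded with variance $O(h^p)$. Apply Bernstein's inequality and a union bound on an $h^{p+3}$-net of $D$, whose size is polynomial in $1/h$. Passing from the net to $D$ costs $O(h^2)$. The fixed observation $y_1$ contributes $O(1/(nh^p))$. ∎

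### A.2 Proof of Theorem 1

*Part (a).* Each update has the form

$$x_{k+1}=x_k+\sum_ic_{ik}(y_i-x_k),\qquad c_{ik}\ge0,\quad \sum_ic_{ik}\le C\gamma_{k+1}.$$

After a nonrandom number of steps, it is a convex combination of $x_k$ and the observations. Hence the iterates lie in a nonrandom ball, on which the $\bar A_k$ are uniformly bounded.

By (A.2), $K(u')\ge K(u)+K'(u)(u'-u)-M(u'-u)^2$ on bounded intervals. Applying this to each term of $\hat f$ gives, for some $L$,

$$\hat f(x_{k+1})\ge\hat f(x_k)+\tau_k\|\nabla\hat f(x_k)\|^2+\tau_k\nabla\hat f(x_k)\cdot e_{k+1}-L\tau_k^2\|\bar A_{k+1}(x_k)\|^2.\tag{7}$$

The martingales $\sum\tau_ke_{k+1}$ and $\sum\tau_k\nabla\hat f(x_k)\cdot e_{k+1}$ are bounded in $L^2$, so they converge almost surely. Since $\hat f$ is bounded, (7) gives $\sum\tau_k\|\nabla\hat f(x_k)\|^2<\infty$.

Suppose that a limit point $z$ lies outside $\mathscr L_{\hat f}$. Limits of $K'$ lie between its one-sided derivatives, so $\|\nabla\hat f\|\ge c$ on some ball of radius $r$ about $z$. The sum of $\tau_k$ over visits to this ball is then finite.

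Take a sufficiently late visit within $r/2$ of $z$. The subsequent drift accumulated inside the ball is less than $r/4$, as are all subsequent partial sums of the noise. The sequence therefore never leaves the ball. This contradicts $\sum\tau_k\ge\sum\gamma_k/\eta_1=\infty$.

*Part (b).* Stop the sequence at its first exit from $D$. Put $\xi_k=\tau_{k-1}e_k$ up to that time and $\xi_k=0$ afterward. Then

$$E\|\xi_k\|\le2\mu\gamma_k/\eta_0,\qquad E\|\xi_k\|^2\le v_k\gamma_k^2/\eta_0^2.$$

Split the indices according to which term attains the minimum in $\Delta$. Apply Markov's inequality to $\sum\|\xi_k\|$ over the first group, and Doob's inequality to the martingale over the second. This gives

$$P\Big(\sup_k\Big\|\sum_{j\le k}\xi_j\Big\|>\delta\Big)\le\frac{4\Delta}{\delta}+\frac{4\Delta}{\delta^2}.$$

On the complementary event, Lemma 1 shows that no exit occurs and gives the conclusion. ∎

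### A.3 Proof of Theorem 2(a)

During the first $k_0$ iterations we condition only on what the algorithm has learned about the data. This is the method of deferred decisions, familiar from random graphs and random walks in random environments. The resulting drift is close to a positive multiple of $\nabla f$, provided no small ball has been visited too often. We then bound the number of such visits.

Fix $\epsilon$ small enough that $f\ge c$ on the set $D$ of Lemma 1, taken with $g=f$. For $k<k_0$, let $I_k$ be the index in subsample $2k+2$. The update is

$$x_{k+1}=x_k+a_kh\,\psi(u_k),\qquad u_k=\frac{y_{I_k}-x_k}{h},\qquad a_k=\frac{\tau_k}{h^{p+2}}\in[ca,a].$$

By (4), $a\to0$, so every step is shorter than $h$. Also $k_0h^{p+2}=S/a$.

**Step 1: the information used by the algorithm.** The *window* of a draw is the open ball of radius $h$ about the iterate at which it is evaluated. Each draw reports its index and whether the observation lies in the window. If it does, the draw also reports its position, and we call the observation *revealed*. The observation $y_1$ is revealed from the start.

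Let $\mathscr G_k$ be generated by the first $2k+1$ reports. Because $K$ is compactly supported, $x_k$ and $a_k$ are $\mathscr G_k$-measurable.

For an unrevealed index $i$, let $E_i$ be the union of the windows in which it has been drawn. Write $P_f$ for the measure with density $f$. Given the reports, the unrevealed observations are independent, with densities

$$\frac{f\,\mathbf 1_{E_i^c}}{1-P_f(E_i)}.\tag{8}$$

This follows by induction on the draws. Each index is chosen independently, its window is determined by earlier reports, and its report concerns that one observation only.

Let $Z$ be an $h$-net of $D$ with at most $Ch^{-p}$ points. For $z\in Z$, define

$$N_k(z)=\sum\big(h^p+\mathbf 1\{\text{the draw reveals a new observation}\}\big),$$

where the sum runs over those of the first $2k+1$ draws whose windows are centered within $3h$ of $z$.

Choose $c_0>0$ so that, with $d=\lfloor c_0h^{-p}\rfloor$, any union of $d+1$ windows has $P_f$-measure at most $1/2$. Put $Q=C_1S\ell^2/a^3$, with $C_1$ to be chosen. By (4),

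$$\epsilon_n:=Q/(nh^{p+1})\to0.$$

Let $\zeta$ be the smaller of $k_0$ and the first $k$ at which one of the following fails:

1. $x_k\in D$;
2. no index occurs more than $d$ times among the first $2k+1$ draws;
3. at most $n/2$ observations are revealed after these draws;
4. $\max_{z\in Z}N_k(z)\le Q$.

This is a stopping time for $(\mathscr G_k)$.

**Step 2: the law of the next draw.** For $k<\zeta$, put

$$\rho_k=\frac1n\sum_{i\text{ unrevealed}}\frac1{1-P_f(E_i)}\in[1/2,2].$$

By (8), the conditional law of $y_{I_k}$ on the current window differs from $\rho_kf(y)\,dy$ in two ways. Each earlier window meeting the current one removes mass at most $Ch^p/n$. Each revealed observation in the current window adds an atom of mass $1/n$.

Choose $z\in Z$ within $h$ of $x_k$. Every window meeting the current one is centered within $3h$ of $z$. The total discrepancy is thus at most $C\{N_k(z)+1\}/n\le C\epsilon_nh^{p+1}$. For bounded $\varphi$ vanishing outside the open unit ball, we obtain

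$$E\{\varphi(u_k)\mid\mathscr G_k\}=h^p\Big\{\rho_k\int\varphi(u)f(x_k+hu)\,du+O(\epsilon_nh\|\varphi\|_\infty)\Big\}.\tag{9}$$

Since $\psi=-\nabla\kappa$ almost everywhere, integration by parts gives

$$\int\psi(u)f(x_k+hu)\,du=h\nabla f(x_k)+O(h^2).$$

Consequently,

$$E(x_{k+1}-x_k\mid\mathscr G_k)=\tau_k\rho_k\{\nabla f(x_k)+O(h+\epsilon_n)\}.\tag{10}$$

The function $\psi$ is odd, and $\int\psi\psi^{\mathsf T}=\sigma^2I_p$ with $\sigma>0$. Hence (9) also gives the following conditional moments of $\psi(u_k)$:

- the first and third moment tensors are $O(h^{p+1})$;
- the second moment matrix is $h^p\rho_kf(x_k)\sigma^2I_p+O(h^{p+1})$;
- the fourth absolute moment is $O(h^p)$.

Once $\epsilon_n\le1$, these constants do not depend on $C_1$.

**Step 3: visits to a small ball.** Fix $z\in Z$ and write $X_k=(x_k-z)/h$. For a constant $M$, define

$$W(X)=(1+\|X\|^2)^{1/2},\qquad \Phi=\log W+\frac{Mh}{a}W.$$

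Because $p\ge2$, the Laplacians satisfy

$$\operatorname{tr}D^2\log W=\frac{p+(p-2)\|X\|^2}{W^4}\ge\frac2{W^4},\qquad \operatorname{tr}D^2W\ge\frac1W.$$

For $1\le j\le4$, we also have $\|D^j\log W\|\le CW^{-j}$ and $\|D^jW\|\le CW^{1-j}$.

Expand $\Phi$ to third order at $X_k$, with a fourth-order remainder. Since $\|X_{k+1}-X_k\|\le1$, Step 2 gives, for $k<\zeta$ and $W=W(X_k)$,

$$\begin{aligned}h^{-p}E\{\Phi(X_{k+1})-\Phi(X_k)\mid\mathscr G_k\}\ge{}&ca^2\Big(\frac1{W^4}+\frac{Mh}{aW}\Big)-C\Big(\frac{ah}W+Mh^2\Big)\\&-Ca^4\Big(\frac1{W^4}+\frac{Mh}{aW^3}\Big),\end{aligned}$$

with $c,C$ independent of $M$. As $a\to0$, half of the first term absorbs the last one. Fix $M$ so large that the remaining half absorbs $Cah/W$. Then

$$E\{\Phi(X_{k+1})-\Phi(X_k)\mid\mathscr G_k\}\ge ca^2h^p\mathbf 1\{\|X_k\|\le4\}-Ch^{p+2}.\tag{11}$$

Up to time $\zeta$, we have $0\le\Phi(X_k)\le C(\ell+1/a)$.

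The increment $N_{k+1}(z)-N_k(z)$ is at most $4$, and vanishes unless $\|X_k\|\le4$. For $k<\zeta$, (8) shows that each of its two draws reveals a new observation with conditional probability at most $Ch^p$. Its conditional mean is therefore at most $Ch^p\mathbf 1\{\|X_k\|\le4\}$.

Summing (11) from any stopping time $\nu\le\zeta$ yields

$$E\{N_\zeta(z)-N_\nu(z)\mid\mathscr G_\nu\}\le\frac C{a^2}\Big(\ell+\frac1a+\frac Sa\Big)\le V:=\frac{C_2S\ell}{a^3},$$

where $C_2$ does not depend on $C_1$.

We now use the argument of Khas'minskii (1959). From any such stopping time, the conditional probability of a further increase exceeding $2V$ is at most $1/2$. Restarting after each such increase gives

$$P\{N_\zeta(z)>2+j(2V+4)\}\le2^{-j}.$$

Take $j=\lceil2(p+1)\ell\rceil$, and choose $C_1$ so that $Q\ge2+j(2V+4)$. A union bound over $Z$ shows that condition 4 fails at time $\zeta$ with probability $O(h)$.

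**Step 4: arrival at the mode.** Put $H=2k_0+1$. By (4), $H=O(h^{-p-4})$ and

$$\frac{H}{nd}\le\frac{CS}{anh^2}\to0.$$

Condition 2 thus fails with probability at most

$$n\binom H{d+1}n^{-d-1}\le H\Big(\frac{eH}{nd}\Big)^d\to0.$$

The expected number of observations revealed by time $\zeta$ is at most $2+Ck_0h^p=o(n)$. So condition 3 also fails with vanishing probability.

Let $\xi_{k+1}$ be the increment $x_{k+1}-x_k$ minus its $\mathscr G_k$-conditional mean. The total variance of these terms for $k<\zeta$ is at most

$$Ck_0a^2h^{p+2}=CaS\to0.$$

By Doob's inequality and (10), Lemma 1 applies to $x_0,\dots,x_\zeta$, with $t_k=\tau_k\rho_k$, with probability tending to one. It gives $x_\zeta\in D$.

All four conditions then hold at time $\zeta$, so $\zeta=k_0$. Moreover $\sum_{k<k_0}t_k\ge cS\to\infty$, and Lemma 1 gives $\|x_{k_0}-x^*\|\le\epsilon$. Since $\epsilon$ was arbitrary, $x_{k_0}\to x^*$ in probability.

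**Step 5: the decreasing gains.** We return to the filtration $(\mathscr F_k)$. Let $U$ be a closed ball of small radius $\epsilon$ about $x^*$, so that

$$3\theta:=f(x^*)-\max_{\epsilon/2\le\|z-x^*\|\le\epsilon}f(z)>0.$$

Apply Lemma 2 to $\kappa$ and to a compactly supported Lipschitz majorant of the indicator of the unit ball. With probability tending to one, $\sup_U|\hat f-f|\le\theta/2$, and every window centered in $U$ contains at most $Cnh^p$ observations. For such samples, whenever $x_k\in U$,

$$\|\nabla\hat f(x_k)\|\le C/h,\qquad E\{\|\bar A_{k+1}(x_k)\|^2\mid\mathscr F_k\}\le Ch^{-p-2}.$$

The steps are shorter than $h$, so (7) holds with $L=Ch^{-p-2}$. Also

$$\sum_{k\ge k_0}(\gamma_{k+1}/\eta_0)^2\le Ca^2h^{2p+4}.$$

Sum (7) from $k_0$ until the first exit from $U$. The quadratic terms have expected total $O(a^2)$, and the martingale has variance $O(a^2h^p)$. With probability tending to one, therefore, $\hat f(x_k)\ge\hat f(x_{k_0})-\theta$ throughout this period.

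By Step 4 we may also assume that $x_{k_0}\in U$ and $f(x_{k_0})>f(x^*)-\theta$. Then $f(x_k)>f(x^*)-3\theta$ until exit, which keeps $x_k$ within $\epsilon/2$ of $x^*$. As the steps are shorter than $\epsilon/2$, no exit occurs. ∎

### A.4 Proof of Theorem 2(b)

Suppose that $N_n\le Mh^{-p-2}$ along a subsequence. We compare SAMS with a walk whose steps have uniformly distributed directions.

**Removing repeated draws.** Call a draw *stale* if its index is $1$ or has been drawn before. On the same data and indices, run an auxiliary algorithm in which stale draws contribute zero. The two algorithms agree unless some stale draw falls in its window along the auxiliary trajectory.

Two draws from different subsamples have the same index with probability $1/n$. Condition on the indices, and consider a stale draw of $i\ne1$. The first draw of $y_i$ falls in its window with probability at most $Ch^p$. If it does not, the auxiliary trajectory equals the one obtained by ignoring $y_i$ altogether. That trajectory is independent of $y_i$, so its later window contains $y_i$ with probability at most $Ch^p$.

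The algorithms therefore disagree by time $k_n$ with probability at most

$$\frac{N_n}n+\frac{CN_n^2h^p}n=O\Big(\frac1{nh^{p+4}}\Big)\to0.$$

**Symmetrizing the draws.** Given the indices, the auxiliary algorithm uses independent draws from $f$. Let $P_1$ be the law of its reports. Define $P_0$ by replacing $f$, within each window, by its spherical average $\bar f$ about the center. This preserves the probability of missing the window.

A nonnegative function with Lipschitz gradient satisfies $\|\nabla f\|^2\le Cf$, so $\sqrt f$ is Lipschitz. Thus $|\sqrt f-\sqrt{\bar f}|\le Ch$ on each sphere in the window. The average of $(f-\bar f)^2$ over that sphere is then at most $Ch^2\bar f$.

The conditional Kullback–Leibler divergence of one report is at most

$$\int_{\text{window}}\frac{(f-\bar f)^2}{\bar f}\le Ch^{p+2},$$

with $0/0=0$. By the chain rule, $\mathrm{KL}(P_1\|P_0)\le CM$.

**The symmetric walk rarely approaches $x^*$.** Choose $R$ so that $x$ and the support of $f$ lie within $R-1$ of $x^*$. Define

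$$\phi(z)=\max\{\log(3R/\|z-x^*\|),0\}.$$

Under $P_0$, each step is conditionally rotation invariant. We claim that $\phi(x_k)$ is a supermartingale. If $\|x_k-x^*\|>R$, the walk does not move. Otherwise, condition on the length of the step.

If the length is at most $2R$, the walk stays in the ball of radius $3R$ about $x^*$. There $\phi$ is superharmonic, because $p\ge2$. If the length exceeds $2R$, then $\phi(x_{k+1})\le\log3\le\phi(x_k)$. This proves the claim.

For the event $F=\{\|x_{k_n}-x^*\|\le\epsilon\}$, it follows that

$$P_0(F)\le\frac{\phi(x)}{\log(3R/\epsilon)}.$$

The data-processing inequality gives $P_1(F)\log\{1/P_0(F)\}\le CM+\log2$. For a sufficiently small fixed $\epsilon$, we get $P_1(F)\le1/2$, uniformly in the indices and along the subsequence. This contradicts $x_{k_n}\to x^*$ in probability. ∎

### A.5 Proof of Theorem 3

Put $\lambda=mh^p$ and $J=h\lambda^{\alpha-1}$. Condition (6) is equivalent to $J\to0$.

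*Sufficiency.* Apply Lemma 2 to the coordinates of $\psi$, to $\|\psi\|$, and to $\|\psi\|^2$. It gives $\sup_D\|\nabla\hat f-\nabla f\|\to0$ in probability. With probability tending to one, it also gives

$$\mu\le C/h,\qquad v_k\le\frac1m\sup_D\frac1n\sum_i\|G_i\|^2\le\frac C{\lambda h^2}.$$

Since $\gamma_k/\eta_0\le Ch^2k^{-\alpha}$,

$$\Delta\le Ch\sum_{k\le1/\lambda}k^{-\alpha}+\frac{Ch^2}\lambda\sum_{k>1/\lambda}k^{-2\alpha}\le C(J+J^2).$$

Theorem 1(b), with $g=f$, proves consistency.

*Necessity.* Suppose that $J\ge c$ along a subsequence. Then $\lambda\to0$. With probability tending to one, the window at $x$ contains at most $Cnh^p$ observations, of which at least $cnh^p$ satisfy $\|\psi((y_i-x)/h)\|\ge c$. Call the latter *effective*, and condition on such a sample.

A subsample meets this window with probability at most $C\lambda$. It meets it in exactly one observation, which is effective, with probability at least $c\lambda-C\lambda^2$.

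Fix $\theta>0$ and put $N=\lfloor\theta/\lambda\rfloor$. Consider the event that exactly one of the first $2N$ subsamples meets the window, that it is used in a numerator, and that it has the property just described. Its probability is at least

$$N(c\lambda-C\lambda^2)(1-C\lambda)^{2N},$$

which is bounded away from zero.

On this event the iterate stays at $x$ until that subsample is used, and the denominator is then at most $b_0\le Ch^{-2}$. The ensuing step has length at least

$$\frac{cN^{-\alpha}h^2}{mh^{p+1}}\ge c\theta^{-\alpha}J.$$

For small fixed $\theta$, this exceeds the diameter of the support of $f$ by more than one. The iterate lands at distance more than one from that support and never moves again. Hence SAMS is not consistent at $x$. ∎

### A.6 Proof of Proposition 1

For $\|v\|\le2$, put

$$Z_n(v)=(nh^p)^{1/2}\{\hat f(x+hv)-f(x)\}.$$

Its mean is uniformly $O\{(nh^{p+2})^{1/2}+(nh^p)^{-1/2}\}=o(1)$. By the Lindeberg theorem, its finite-dimensional distributions converge to those of a centered Gaussian field with covariance $f(x)(\kappa*\kappa)(v-v')$.

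Since $\kappa$ is Lipschitz and compactly supported, Rosenthal's inequality bounds the $2j$th moment of each centered increment by $C_j\|v-v'\|^{2j}$. Kolmogorov's criterion then gives weak convergence in the uniform norm.

The support of the limiting law contains its reproducing kernel Hilbert space, and hence contains $\kappa*\kappa$. This function is positive at zero and vanishes on $\|v\|=2$. The open set

$$\Big\{Z:\ Z(0)>\max_{\|v\|=2}Z(v)\Big\}$$

therefore has probability $q>0$. It is invariant under positive scaling, so $q$ does not depend on $f(x)$. With probability at least $q-o(1)$, then, $\hat f(x)$ exceeds every value of $\hat f$ on the sphere of radius $2h$ about $x$.

For convex $K$ we have the minorization (Fashing and Tomasi 2005)

$$\hat f(z+v)\ge\hat f(z)+\nabla\hat f(z)\cdot v-\tfrac12B(z)\|v\|^2.$$

It shows that $\hat f\ge\hat f(z)$ along the whole segment of a mean-shift step from $z$. The polygonal path of the algorithm thus stays in $\{\hat f\ge\hat f(x)\}$ and cannot cross the sphere. ∎
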